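# Optimal Additive Data Utility in Large Markets When No Worker May Gain by Arriving Late

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data collector who buys labeled instances online learns from the early workers and tends to buy from the late ones, which gives workers a reason to wait. We ask how much data utility must be given up to remove this reason for every individual worker. We consider $n$ workers in random order, immediate decisions, an additive utility, known $n$ and $\lambda$, and contributions of at most $1/\lambda$ of the offline optimum. An algorithm is delay-proof if no worker can raise her probability of acceptance by coming later. Let $y=(\ln n)/\lambda$. We prove that, as $\lambda\to\infty$ and uniformly in $n$, the best competitive ratio of a delay-proof algorithm is asymptotic to $1-\sqrt y/2$ for $y\le1$ and to $1/(1+y)$ for $y\ge1$. If waiting may multiply a worker's chance by at most $\kappa$, the same curve holds with $y/\kappa$ in place of $y$. If all costs are equal and the budget buys $k$ instances, the best delay-proof ratio is asymptotic to $k/(k+\ln n)$ as $n\to\infty$, for every $k$ and with no bound on the contributions.**

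***Index Terms*—Crowdsensing, Data utility, Budget constraint, Secretary problem, Fairness, Competitive ratio.**

## I. Introduction

Crowdsensing lets a data collector buy training data from smartphone users. The users appear one at a time, and each offer must be answered at once. Li, Wu and Zhu [1] model one round of this process as the online maximization of an additive data utility under a budget. They assume that one instance contributes at most $1/\lambda$ of the offline optimum, and they report a competitive ratio of 0.1218 as $\lambda\to\infty$. Like Zhao, Li and Ma [2], they object to algorithms that use early workers only as a sample, because workers would then come late. Their remedy is to buy in every stage.

This remedy does not remove the reason to wait. For example, suppose that a volunteer holds a very informative activity trace. The algorithm of [1] releases only a small share of the budget in its first stage. If her cost exceeds that share, she cannot be accepted there, although she may be accepted later. We call an algorithm *delay-proof* if no worker is ever more likely to be accepted at a later position. *What is the largest fraction of the optimal data utility that a delay-proof algorithm can guarantee?*

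**Challenges.** *First*, an early worker who is the best so far cannot be told apart from a member of the optimal solution. She must therefore be treated at least as well as such a member is treated later. About $\ln n$ workers are the best so far when they arrive, and nearly all of them may prove worthless.

*Second*, costs vary. Small contributions do not imply small costs, so these early purchases may be expensive. Yet refusing expensive workers may exclude part of the optimum.

**Our approach.** We screen workers by a test that only becomes harder to pass over time, and we cap the *expected payment* to each worker who passes. We then show that no algorithm does asymptotically better. Define
$$
R(y)=\begin{cases}1-\sqrt y/2, & 0\le y\le 1,\\[2pt] 1/(1+y), & y\ge 1.\end{cases}\tag{1}
$$
For additive utility, random order, and known $n$ and $\lambda$, the optimal delay-proof ratio is $(1\pm O(\lambda^{-1/6}))\,R(\ln n/\lambda)$ (Theorem 1). As $\lambda\to\infty$, it tends to 1 if $\lambda\gg\ln n$, to $1/2$ if $\lambda\sim\ln n$, and to 0 if $\lambda\ll\ln n$. The theorem also gives the tradeoff when a bounded gain from waiting is tolerated.

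For equal costs and a quota of $k$ workers, the optimal ratio is $k/(k+\ln n)$, up to a relative error that is $O(k^{-1/2})$ and vanishes as $n\to\infty$ (Theorem 2). Hence Kleinberg's optimal rate $1-O(k^{-1/2})$ [3] is compatible with delay-proofness exactly when $\ln n=O(\sqrt k)$.

## II. System Model and Problem Formulation

### A. System Model

We consider one round with budget $B$ and $n$ workers, who arrive in uniformly random order. Worker $x$ offers one instance with cost $c_x\in[0,B]$ and contribution $v_x\ge0$. The collector sees these two numbers on her arrival and irrevocably accepts or rejects her. An accepted worker is paid her cost, and the total payment must never exceed $B$. As in [1], we do not model misreported costs.

### B. Data Utility

In [1], the contribution of an instance is its uncertainty times its weighted density, and both are fixed during a round. The utility of a batch is therefore additive, $V(S)=\sum_{x\in S}v_x$. We allow arbitrary nonnegative contributions. Let $\mathrm{OPT}>0$ be the largest utility of a batch of cost at most $B$.

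**Definition 1 (Small contributions).** *For $1\le\lambda\le n$, an input is $\lambda$-small if $v_x\le \mathrm{OPT}/\lambda$ for every worker $x$.*

An algorithm is $\alpha$-competitive on a class of inputs if its expected utility is at least $\alpha\,\mathrm{OPT}$ on each of them.

### C. Fairness to Early Workers

Let $q_x(i)$ be the probability that $x$ is accepted when she is in position $i$ and the others are in uniformly random order.

**Definition 2 (Delay-proofness).** *Let $\kappa\ge1$. An algorithm is $\kappa$-delay-proof on a class of inputs if, on each of them,*
$$
q_x(i')\le\kappa\, q_x(i)\qquad\text{for every worker } x\text{ and all } i\le i'.
$$
*It is strongly $\kappa$-delay-proof if this inequality holds for every fixed order of the other workers. We omit $\kappa$ when it equals 1.*

Our algorithms have the strong property. Our impossibility results assume only the weaker one.

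### D. Problem Formulation

**Definition 3 (Optimal ratios).** *$\mathrm{CR}(n,\lambda,\kappa)$ is the supremum of the competitive ratios of $\kappa$-delay-proof algorithms on $\lambda$-small inputs with $n$ workers. For an integer $1\le k\le n$, $\mathrm{CR}_=(n,k)$ is the supremum for delay-proof algorithms on inputs with $n$ workers, all costs equal to $B/k$, and arbitrary contributions.*

The algorithms may be randomized and may know $B$ and these parameters.

## III. Online Algorithm

### A. Overview

Rank the workers by efficiency $v_x/c_x$, putting zero costs first and breaking ties by a fixed rule. A screening test lets through roughly the workers whom the offline solution would want, together with those who are the best so far. We call the workers who pass *candidates*.

Each candidate is bought with a probability that keeps her expected payment below a cap $w$. The wanted workers then cost about $wk$, where $k$ is a parameter of the test, and the others cost about $w(\ln n)/\kappa$. A lower cap wastes less budget on the second group, but loses more of the expensive workers in the first.

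We use the standard device of time stamps. Before the round, we draw $n$ independent uniform numbers in $[0,1]$ and give the $i$-th smallest to the $i$-th arrival. Under random order, the stamps $t_x$ are independent and uniform.

### B. Selecting Data Instances

Scale the costs so that $B=\lambda$. Put
$$
L=1+\frac{\ln n}{\kappa},\qquad \hat y=\frac L\lambda,\qquad \rho=R(\hat y),\qquad \varepsilon=\lambda^{-1/6}.
$$
The payment cap $w$, the cost limit $\bar c$ and the screening parameters $k,g$ are
$$
(w,\bar c)=\begin{cases}\big(\tfrac1{2\sqrt{\hat y}},\ \tfrac2{\sqrt{\hat y}}\big),&\hat y<1,\\[2pt](\rho,\ 2),&\hat y\ge1,\end{cases}
\qquad k=\frac{\rho\lambda}{w},\qquad g=\varepsilon k .
$$
Substituting (1) and using $\hat y\ge1/\lambda$, we get in both cases
$$
w(k+L)=\lambda,\qquad w\le\tfrac12\sqrt\lambda,\qquad 2\le\bar c\le2\sqrt\lambda,\qquad k\ge\sqrt\lambda=\varepsilon^{-3}.\tag{2}
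$$

A worker is *eligible* if $c_x\le\bar c$. For an eligible worker, define
$$
p_x=\min\{1,w/c_x\},\qquad \eta_x=\min\{1,c_x/w\},
$$
with $p_x=1$ if $c_x=0$. Thus $c_xp_x=w\eta_x$. Let $\theta=\max\{0,1-7\varepsilon\}$. Let $\pi_x=1/\kappa$ if $t_x<\varepsilon$, and $\pi_x=1$ otherwise.

**Algorithm 1: Selecting Instances**

```
draw the time stamps
for each arriving worker x do
    if x is not eligible then
        reject x and leave her unmarked
    else
        draw U_x uniformly from [0,1]
        if x is a candidate (Alg. 2) and U_x ≤ θ·π_x·p_x
           and the remaining budget covers c_x
        then accept x, else reject x
        independently, mark x with probability η_x
    end if
end for
```

The marks are used only for screening. They convert expected payments into counts, with one mark standing for a payment of $w$.

### C. Screening Workers

Let $N_x(s)$ be the number of marked workers who are ranked above $x$ and have stamps at most $s$. Define the boundary
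$$
\beta(s)=ks+gs^{1/4}.
$$

**Definition 4 (Candidate).** *An eligible worker $x$ is a candidate if $N_x(s)\le\beta(s)$ for every $s\le t_x$.*

The condition covers all earlier times. A worker who would have failed earlier therefore cannot pass by waiting.

**Algorithm 2: Screening Worker $x$**

```
let s_1 < ... < s_r be the stamps of the earlier marked
    workers who are ranked above x
return "candidate" if and only if j ≤ β(s_j) for all j ≤ r
```

Each arrival is processed with $O(n)$ arithmetic operations.

### D. Equal Costs

When the budget buys exactly $k$ workers, we replace the independent coins by a lottery. Let $H_n$ be the $n$-th harmonic number, and set
$$
K=k+H_n,\qquad \varepsilon_0=\min\{k^{-1/2},K^{-1/3}\},\qquad g=\varepsilon_0K,\qquad M=\lceil K+5g\rceil .
$$
Every worker is eligible and marked, and Alg. 2 is run with these $k$ and $g$. Before the round, we draw a uniformly random $k$-subset of $\{1,\dots,M\}$. The $j$-th candidate is accepted if and only if $j$ lies in this subset.

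## IV. Theoretical Analysis

All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *For additive utility, $1\le\lambda\le n$ and $\kappa\ge1$,*
$$
\mathrm{CR}(n,\lambda,\kappa)=\big(1\pm O(\lambda^{-1/6})\big)\,R\!\left(\frac{\ln n}{\kappa\lambda}\right).
$$
*The lower estimate is attained by Alg. 1, which is strongly $\kappa$-delay-proof.*

**Theorem 2.** *For additive utility, equal costs and $1\le k\le n$,*
$$
\mathrm{CR}_=(n,k)=\big(1\pm O(\varepsilon_0)\big)\,\frac{k}{k+\ln n},\qquad \varepsilon_0=\min\{k^{-1/2},(k+H_n)^{-1/3}\}.
$$
*The lower estimate is attained by the algorithm of Section III-D, which is strongly delay-proof.*

We use two properties of $R$, both obtained by differentiating (1). The function $yR(y)$ is nondecreasing. Also $|(\ln R)'(y)|\le1/(2\sqrt y)$, so
$$
R(y+\delta)\ge e^{-\sqrt\delta}R(y)\qquad(y,\delta\ge0).\tag{3}
$$

### A. Delay-Proofness

**Lemma 1.** *Alg. 1 is strongly $\kappa$-delay-proof, and the equal-cost algorithm is strongly delay-proof.*

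*Proof.* Fix the sorted stamps, and fix the order, marks and coins of the workers other than $x$. Compare inserting $x$ at positions $i<i'$.

The first $i-1$ arrivals have the same stamps and receive the same decisions in both runs. Every inequality that Alg. 2 checks for $x$ at position $i$ is thus also checked at position $i'$. Moreover, at position $i$ no more budget has been spent, and no more candidates have appeared, than at position $i'$.

In Alg. 1, her acceptance probability is $\theta\pi_xp_x$ times the indicator that she is a candidate and affordable. The indicator is nonincreasing in her position, and $\pi_x$ varies by a factor of at most $\kappa$.

In the equal-cost algorithm, her acceptance probability is $k/M$ times the indicator that she is one of the first $M$ candidates. This indicator is also nonincreasing. Averaging over the fixed random choices proves both claims. □

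### B. Properties of the Screening Test

Call $x$ *cut* if $N_x(s)>\beta(s)$ for some $s\in(0,1]$. An eligible worker who is not cut is a candidate. Let $\mu_x$ be the expected number of marked workers ranked above $x$.

**Lemma 2.** *(a) If $\mu_x\le k$, then $\Pr[x\text{ is cut}]\le7k/g^2$.*

*(b) If all workers are marked, $k$ is an integer and $g\ge\sqrt k$, then the expected number of cut workers among the top $k$ is $O(\sqrt k)$.*

*Proof.* As $s$ decreases from 1, the process $N_x(s)/s$ is a martingale, because a stamp known to be at most $s$ is uniform on $[0,s]$. It has mean $\mu_x$ and variance at most $\mu_x/s$.

Let $s=2^{-j}$ with $j\ge1$. If the boundary is crossed at some $s'\in[s,2s]$, then
$$
N_x(s')/s'-\mu_x>(k-\mu_x)+g(2s)^{-3/4}.\tag{4}
$$

(a) By Doob's inequality, (4) occurs for some such $s'$ with probability at most $2^{3/2}k\sqrt s/g^2$. The sum over $j$ is less than $7k/g^2$.

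(b) Here $\mu_x=k-d$ with $d\in\{1,\dots,k\}$. A crossing by time $k^{-3/2}$ requires $N_x(k^{-3/2})\ge1$, which has probability at most $k^{-1/2}$. Such crossings contribute at most $\sqrt k$ in total.

Now let $2s>k^{-3/2}$ and $z=ds+\frac12\sqrt k\,s^{1/4}$. The right side of (4) is at least $z/s$. We apply Doob's inequality to an exponential of the martingale and use Bernstein's estimate for $N_x(s)$. The probability of (4) is then at most
$$
\exp\!\Big(-\frac{z^2}{2ks+2z/3}\Big)\le e^{-z^2/(4ks)}+e^{-3z/4}\le e^{-d^2s/(4k)}\,e^{-1/(16\sqrt s)}+e^{-k^{1/8}/4}.
$$
Summing the first term over $d$ gives at most $\sqrt{\pi k/s}\,e^{-1/(16\sqrt s)}$, whose sum over dyadic $s$ is $O(\sqrt k)$. The second term occurs $O(k\log 2k)$ times and contributes $O(1)$. □

To count candidates, we use two classical facts. In an infinite sequence of independent uniform numbers in $[0,1]$, let the *depth* of an entry be the number of earlier entries that are smaller.

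- The events that entry $j$ has depth 0 are independent and have probabilities $1/j$ (Rényi [12]).
- For each $d\ge0$, the values of the entries of depth $d$ form a Poisson process on $(0,1]$ with intensity $ds/s$. These processes are independent (Ignatov's theorem, see [13]).

List the stamps of the marked workers from the best rank to the worst, and continue the list with independent uniform numbers. The depth of a marked worker $x$ is $N_x(t_x)$. If she is a candidate, this is at most $\beta(t_x)$.

Let $D$ be the number of entries of depth 0 among the first $n$. Let $P(t)$ be the number of entries that have a value $s\le t$ and a depth between 1 and $\beta(s)$. The two facts give the following lemma.

**Lemma 3.** *At most $D+P(t)$ marked candidates have stamps at most $t$. The variable $D$ has mean $H_n$ and variance at most $H_n$. The variable $P(t)$ is Poisson with mean $\int_0^t\lfloor\beta(s)\rfloor\,ds/s\le kt+4g$.*

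### C. Competitive Ratio of Algorithm 1

We may assume $\varepsilon\le1/22$, since otherwise the guarantee (6) below is vacuous. We first show that the payment cap leaves enough utility.

**Lemma 4.** *Let $C$ be the set of eligible workers with $\mu_x\le k$. On a $\lambda$-small input, $\sum_{x\in C}p_xv_x\ge\rho\,\mathrm{OPT}$.*

*Proof.* Consider the following fractional knapsack problem over the eligible workers:
$$
\max\sum_xv_x\phi_x\qquad\text{s.t.}\quad 0\le\phi_x\le p_x,\quad \sum_xc_x\phi_x\le wk.\tag{5}
$$
It is solved by filling the variables in rank order. Filling all the workers above $x$ costs $w\mu_x$, so this solution is supported on $C$. It therefore suffices to find a feasible point of value at least $\rho\,\mathrm{OPT}$.

Scale the contributions so that $\mathrm{OPT}=\lambda$, which gives $v_x\le1$. Let $O$ be an optimal batch with positive contributions, and let $c(O)\le\lambda$ be its cost. Put $A=\min\{1,2\rho\}$. In both parameter ranges,
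$$
A\bar c/4=w,\qquad A(1-1/\bar c)=\rho .
$$
For $x\in O$, set $z_x=c_x/v_x$ and $\phi_x=A(1-z_x/\bar c)^+$. Set $\phi_x=0$ outside $O$. If $\phi_x>0$, then $c_x\le z_x<\bar c$, so $x$ is eligible. The value of this point is at least $A(\lambda-c(O)/\bar c)\ge\rho\lambda$.

Let $\psi(z)=Az(1-z/\bar c)^+$, so that $c_x\phi_x=v_x\psi(z_x)$ on $O$. The maximum of $\psi$ is $w$. Hence $c_x\phi_x\le w$, and together with $\phi_x\le1$ this gives $\phi_x\le p_x$.

The tangent to the parabola $Az(1-z/\bar c)$ at $z=1$ is $\rho+\sigma(z-1)$, where $\sigma=A(1-2/\bar c)\ge0$. This line lies above the parabola, so it is nonnegative at 0 and hence on $[0,\infty)$. It therefore lies above $\psi$, and
$$
\sum_xc_x\phi_x\le\rho\lambda+\sigma\,(c(O)-\lambda)\le\rho\lambda=wk .
$$
Thus $\phi$ is feasible for (5). □

Let $\xi_x$ be the indicator of $U_x\le\theta\pi_xp_x$. Let $Y$ be the sum of $c_x\xi_x$ over all candidates, whether or not they are affordable.

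**Lemma 5.** $\Pr[Y>(1-\varepsilon)\lambda]\le7\varepsilon$.

*Proof.* Let $m_x$ indicate that $x$ is marked. Let $Z$ be the sum of $\pi_xm_x$ over all candidates, and put $\Delta=Y-\theta wZ$.

Condition on the stamps, and reveal coins and marks in arrival order. Whether $x$ is a candidate depends only on earlier marks. A candidate adds $c_x\xi_x-\theta w\pi_xm_x$ to $\Delta$. Since $c_xp_x=w\eta_x$, this term has conditional mean 0 and conditional variance at most $(\bar c+w)\theta w\pi_x\eta_x$. Therefore
$$
\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\le(\bar c+w)\,\theta w\,\mathbb EZ .
$$

Let $P'$ be $P(1)$ plus the number of entries of depth 0 with value at least $\varepsilon$. Then $P'$ is Poisson with mean at most $k+4g+\ln(1/\varepsilon)$, which is at most $(1+5\varepsilon)k$ by (2). Every marked candidate not counted by $P'$ has depth 0 and weight $\pi_x=1/\kappa$. Hence
$$
Z\le Z^*:=D/\kappa+P'.
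$$
By Lemma 3, $\operatorname{Var}Z^*\le2\,\mathbb EZ^*$. Since $H_n/\kappa\le L$, (2) gives
$$
\theta w\,\mathbb EZ^*\le(1-7\varepsilon)(1+5\varepsilon)\lambda\le(1-2\varepsilon)\lambda .
$$

Now $Y\le\Delta+\theta wZ^*$. The right side has mean at most $(1-2\varepsilon)\lambda$ and variance at most
$$
2(\bar c+w)\lambda+4w\lambda\le7\lambda^{3/2}=7\varepsilon^3\lambda^2 .
$$
Chebyshev's inequality completes the proof. □

*Proof of the lower estimate in Theorem 1.* Fix $x\in C$, and let $Y_{-x}\le Y$ omit the term of $x$. Consider the event that $x$ is not cut, $t_x\ge\varepsilon$, and $Y_{-x}\le(1-\varepsilon)\lambda$. This event is independent of $U_x$. Since $7k/g^2\le7\varepsilon$, Lemmas 2(a) and 5 show that its probability is at least $1-15\varepsilon$.

On this event, $x$ is a candidate and $\pi_x=1$. She is also affordable, because $c_x\le2\sqrt\lambda\le\varepsilon\lambda$. Hence she is accepted with probability at least $(1-15\varepsilon)\theta p_x\ge(1-22\varepsilon)p_x$. By Lemma 4 and (3), the competitive ratio is at least
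$$
(1-22\varepsilon)R(\hat y)\ \ge\ (1-22\lambda^{-1/6})\,e^{-1/\sqrt\lambda}\,R\!\left(\frac{\ln n}{\kappa\lambda}\right).\tag{6}
$$
□

### D. No Algorithm Does Better

The next lemma charges every algorithm for the early workers who are the best so far.

**Lemma 6.** *Let $1\le h\le\ell\le n$ be integers. Suppose that an algorithm is $\kappa$-delay-proof and $\alpha$-competitive on $\ell$-small inputs with $n$ workers. If $a=1-(1-\alpha)\ell/h$ is positive, then*
$$
\alpha+\frac{a}{\kappa h}\,\ln\frac{an}{3e\kappa\ell}\le1.\tag{7}
$$
*When $h=\ell$, the hypotheses are needed only on inputs in which all costs equal $B/\ell$.*

*Proof.* Scale so that $B=1$, and fix large integers $\Gamma$ and $J$. A worker of *type* $j\in\{0,\dots,J\}$ has cost $1/h$ and contribution $\Gamma^j$. In the random inputs below, roles are assigned to identities uniformly at random, so identities carry no information.

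*Step 1: inputs in which type $j$ is needed.* For $1\le j\le J$, the input $I_j$ consists of:

- $h$ *planted* workers of type $j$;
- $\ell-h$ *free* workers with cost 0 and contribution $\Gamma^j$;
- $n-\ell$ *ordinary* workers with independent types, uniform on $\{0,\dots,j-1\}$.

Its optimum is $\ell\Gamma^j$, so it is $\ell$-small. Accepted ordinary workers contribute at most $h\Gamma^{j-1}$. The expected number of accepted planted workers is therefore at least
$$
\alpha\ell-(\ell-h)-h/\Gamma=ha',\qquad a':=a-1/\Gamma .
$$

Let $Q_j(i)$ be the probability of accepting the $i$-th arrival of $I_j$, given that she is planted. Its average over $i$ is at least $a'$. It is a mixture of the functions $q_x$, so $Q_j(i')\le\kappa Q_j(i)$ for $i'\ge i$. Bounding the terms before position $i$ by 1, we obtain
$$
a'\le i/n+\kappa Q_j(i).
$$

*Step 2: the decision after a short history.* Feed the algorithm $i-1$ workers with independent types uniform on $\{0,\dots,j-1\}$, and then one worker of type $j$. Let $b_j(i)$ be the probability that it accepts this last worker.

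Suppose that the $i$-th arrival of $I_j$ is planted. The probability that a planted or free worker precedes her is at most $\ell i/n$. If none does, the first $i$ arrivals have exactly the distribution just described. Thus $Q_j(i)\le b_j(i)+\ell i/n$, and
$$
b_j(i)\ge a'/\kappa-2\ell i/n.\tag{8}
$$

*Step 3: an input in which no type is needed.* The input $I_*$ has $\ell$ *top* workers with cost $1/\ell$ and contribution $\Gamma^{J+1}$. Its other $n-\ell$ workers are ordinary, with independent types uniform on $\{0,\dots,J\}$. This input is $\ell$-small, and accepted ordinary workers contribute at most $\ell\Gamma^J$. Hence the expected payment to top workers is at least $\alpha-1/\Gamma$.

The first $i$ arrivals are all ordinary with probability at least $1-\ell i/n$. Given this, let $r_i$ be the probability that the $i$-th type is positive and exceeds all earlier types. Then $r_i\to1/i$ as $J\to\infty$.

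Given also that this happens with type $j$, the earlier types are independent and uniform on $\{0,\dots,j-1\}$. The algorithm therefore accepts with probability $b_j(i)$. By (8), the $i$-th arrival is an accepted ordinary worker with probability at least $r_i(a'/\kappa-3\ell i/n)$.

Each such acceptance costs $1/h$. Sum over $i\le i^*:=an/(3\kappa\ell)$, and let $\Gamma,J\to\infty$. The budget constraint gives
$$
1\ \ge\ \alpha+\frac1h\sum_{1\le i\le i^*}\frac1i\Big(\frac a\kappa-\frac{3\ell i}{n}\Big)\ \ge\ \alpha+\frac a{\kappa h}(\ln i^*-1),
$$
which is (7). □

*Proof of the upper estimate in Theorem 1.* Let $\ell=\lceil\lambda\rceil$, $y'=\ln n/(\kappa\ell)$ and $r=h/\ell$. Every $\ell$-small input is $\lambda$-small. Using $a/\kappa\le1$ and $(a/\kappa)\ln(\kappa/a)\le1/e$ in (7), we get
$$
\alpha+\frac{y'}r\Big(1-\frac{1-\alpha}{r}\Big)\le1+\zeta,\qquad\zeta:=\frac{3+\ln\ell}{h}.\tag{9}
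$$
This also holds trivially when $a\le0$. There are three cases.

*Case 1: $y'\ge1$.* Take $h=\ell$. Then (9) reads $\alpha\le(1+\zeta)R(y')$.

*Case 2: $\ell^{-1/3}\le y'<1$.* Take $h=\lceil\ell\sqrt{y'}\rceil$. Then $y'/r^2\le1$ and $y'/r\ge\sqrt{y'}-1/\ell$, so (9) gives
$$
\sqrt{y'}-1/\ell\le2(1-\alpha)+\zeta .
$$
Hence $\alpha\le R(y')+(\zeta+1/\ell)/2$, where $\zeta\le(3+\ln\ell)\ell^{-5/6}$.

*Case 3: $y'<\ell^{-1/3}$.* Then $\alpha\le1\le R(y')+\ell^{-1/6}/2$.

In Cases 2 and 3 we have $R(y')\ge1/2$. So in every case $\alpha\le(1+O(\lambda^{-1/6}))R(y')$. Finally, $R(y')\le(\ell/\lambda)R(\ln n/(\kappa\lambda))$, because $yR(y)$ is nondecreasing. □

### E. Equal Costs

*Proof of Theorem 2.* For the upper estimate, apply Lemma 6 with $h=\ell=k$ and $\kappa=1$:
$$
\alpha\Big(k+\ln\frac{\alpha n}{3ek}\Big)\le k .
$$
Either $\alpha\le k/K$, or this inequality gives $\alpha\,(k+\ln n-\ln(3eK))\le k$. Both imply the claim, since $\ln(3eK)/K=O(K^{-1/2})$ and $K^{-1/2}\le\varepsilon_0$.

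For the lower estimate, fix a worker $x$ and condition on $t_x=t$. The earlier candidates are determined by the other workers. By Lemma 3 applied to those workers, their number is bounded by a variable with variance at most $2M$ and mean at most
$$
H_n+kt+4g\le M-g-k(1-t).
$$
By Chebyshev's inequality and $M\le7K$, the probability that at least $M$ candidates precede $x$ is at most
$$
\int_0^1\frac{2M\,dt}{(g+k(1-t))^2}=\frac{2M}{g(g+k)}\le\frac{14}{\varepsilon_0(\varepsilon_0K+k)}\le14\varepsilon_0 .
$$
The last step holds for either possible value of $\varepsilon_0$.

Next consider cuts among the top $k$ workers. If $\varepsilon_0=K^{-1/3}$, each is cut with probability at most $7\varepsilon_0$, by Lemma 2(a). If $\varepsilon_0=k^{-1/2}$, then $g\ge\sqrt k$, and their average probability of being cut is $O(\varepsilon_0)$, by Lemma 2(b).

Down the ranking, these probabilities are nondecreasing and the contributions are nonincreasing. Chebyshev's sum inequality therefore bounds the expected contribution of the cut workers among the top $k$ by $O(\varepsilon_0)\mathrm{OPT}$.

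Each of the first $M$ candidates is accepted with probability $k/M$. The expected utility is thus at least $(1-O(\varepsilon_0))(k/M)\,\mathrm{OPT}$, and $M\le(1+O(\varepsilon_0))(k+\ln n)$. □

## V. Evaluation

We evaluate the proved formulas and report no experiments. The table gives the limiting optimal delay-proof ratios, with $y=\ln n/\lambda$ for various costs and $y=\ln n/k$ for equal costs.

| $y$ | 0.01 | 0.04 | 0.25 | 1 | 4 | 7.21 |
|---|---|---|---|---|---|---|
| Various costs | 0.950 | 0.900 | 0.750 | 0.500 | 0.200 | 0.122 |
| Equal costs | 0.990 | 0.962 | 0.800 | 0.500 | 0.200 | 0.122 |

These are limits. The error term in (6) is not optimized and gives no guarantee at the input sizes tested in [1].

### A. Effect of Various Costs

For $y\ge1$, unequal costs do no further harm in the limit. For $y<1$, they raise the loss from $y/(1+y)$ to $\sqrt y/2$. Case 2 of the proof shows that the harmful workers have cost about $B/\sqrt{\lambda\ln n}$.

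### B. Comparison with the Reported Ratio

In the limit, a delay-proof algorithm can match the ratio 0.1218 reported in [1] exactly when $\ln n/\lambda$ is at most about 7.21. Since $R(y)\le1/(1+y)$, any fixed positive ratio forces $\kappa=\Omega(\ln n/\lambda)$. On the other hand, $\kappa\ge\ln n$ permits a ratio of $1-O(\lambda^{-1/6})$ for every $n$. The limiting loss $1-R$ is therefore due entirely to fairness.

## VI. Related Work

**Data Collecting by Crowdsensing.** The utility model, the parameter $\lambda$ and the concern about late arrival are taken from [1]. Its multi-stage design follows Zhao, Li and Ma [2], whose fairness requirement is that no worker is excluded automatically. They also give a time-truthful mechanism, as do Hajiaghayi, Kleinberg and Parkes [4] and Kleinberg [3] for auctions. In those models, a decision may be postponed until the agent departs. Here every decision is immediate, and a worker may choose any later position.

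**The Secretary Problem.** Without fairness, the optimal ratio for equal costs is $1-\Theta(k^{-1/2})$ in the worst case over $n$ [3]. Kesselheim et al. [5] obtain ratios tending to 1 for packing problems with small costs. The term $ks$ in our boundary is the time-scaled capacity used in these works. For submodular objectives, which we do not treat, recent results are due to Klimm and Knaack [6] and Abdi et al. [7]. The latter also test an arrival against past states of the algorithm, for a different purpose.

**Fairness in Arrival Time.** The closest work is that of Buchbinder, Jain and Singh [8]. They require every *position* to be selected with the same probability, and they retain a constant ratio. That condition averages over who occupies the position, so it does not protect a worker who knows her own quality. Theorem 2 with $k=1$ shows that protecting each worker lowers the optimal ratio to $(1+o(1))/\ln n$.

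Arsenis and Kleinberg [9] point out the distinction between averaged and value-conditioned fairness, and study the latter with known distributions. Lechowicz et al. [10] study time fairness for online knapsack in adversarial order with bounded efficiencies. Discouraging delay through terms that only worsen over time goes back at least to the supply curves of Lavi and Nisan [11]. We know of no published determination of the ratios in Definition 3.

## VII. Conclusion

We have determined the asymptotically optimal competitive ratio for collecting additive data utility in random order when no worker may gain by waiting. With contributions of at most $\mathrm{OPT}/\lambda$ and $\lambda\to\infty$, it is $R(\ln n/\lambda)$. With equal costs and $n\to\infty$, it is $k/(k+\ln n)$. Two questions remain. Our hard inputs use widely spread contributions, so a known bound on their spread may allow more. Also, for various costs, Theorem 1 does not give the order of the vanishing loss once $\sqrt{\ln n/\lambda}$ falls below its error term.

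## References

[1] J. Li, J. Wu, and Y. Zhu, "Data utility maximization when leveraging crowdsensing in machine learning", in *IEEE/ACM IWQoS*, 2018.

[2] D. Zhao, X.-Y. Li, and H. Ma, "Budget-feasible online incentive mechanisms for crowdsourcing tasks truthfully", *IEEE/ACM Transactions on Networking*, vol. 24, no. 2, pp. 647–661, 2016. See also arXiv:1306.5677.

[3] R. Kleinberg, "A multiple-choice secretary algorithm with applications to online auctions", in *ACM-SIAM SODA*, 2005.

[4] M. T. Hajiaghayi, R. Kleinberg, and D. C. Parkes, "Adaptive limited-supply online auctions", in *ACM EC*, 2004.

[5] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "Primal beats dual on online packing LPs in the random-order model", in *ACM STOC*, 2014.

[6] M. Klimm and M. Knaack, "Submodular welfare maximization with budget constraints in the random-order model", arXiv:2606.22520, 2026.

[7] H. Abdi, K. Banihashem, M. T. Hajiaghayi, S. Kintali, and D. Mittal, "Optimal submodular secretary and beyond", arXiv:2611.17292, 2026.

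[8] N. Buchbinder, K. Jain, and M. Singh, "Secretary problems via linear programming", *Mathematics of Operations Research*, vol. 39, no. 1, pp. 190–206, 2014.

[9] M. Arsenis and R. Kleinberg, "Individual fairness in prophet inequalities", arXiv:2205.10302, 2022.

[10] A. Lechowicz, R. Sengupta, B. Sun, S. Kamali, and M. Hajiesmaili, "Time fairness in online knapsack problems", arXiv:2305.13293, 2023.

[11] R. Lavi and N. Nisan, "Competitive analysis of incentive compatible on-line auctions", in *ACM EC*, 2000.

[12] A. Rényi, "Théorie des éléments saillants d'une suite d'observations", in *Colloquium on Combinatorial Methods in Probability Theory*, Aarhus, 1962.

[13] C. M. Goldie and L. C. G. Rogers, "The $k$-record processes are i.i.d.", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 67, pp. 197–211, 1984.
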